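# SHRINKING SMOOTHING SPLINES TOWARD AN ARBITRARY FITTED MODEL

Claude

*Autonomous unpublished manuscript*

We study linear smoothers combined with a pilot estimate computed from the same data. The errors are Gaussian with known variance $\sigma^2$. The regression curve is unrestricted, and the pilot may be any known measurable function of the data. For every ordered family of smoothers, applied either to the pilot or to its residuals, and every $0<\eta\le1$, we prove that some estimator has total quadratic risk at most $1+\eta$ times the smallest risk in the family plus $C\sigma^2/\eta$, with $C$ absolute. For the constrained smoothing spline with two penalties, on designs whose spacings are at least a negative power of $n$, one estimator matches the best pair of penalties up to a factor $1+o(1)$ and a nearly logarithmic remainder, and asymptotically loses nothing to the pilot. These are existence results. The order $1/\eta$ cannot be improved, and with two unrelated pilots no remainder free of $n$ is possible, whatever the leading constant. Finally, we give an explicit randomized procedure for the smaller task of matching the better of the pilot and the best natural spline.

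## 1. INTRODUCTION

This paper asks what it costs to shrink a nonparametric regression estimate toward a model fitted to the same data. A good model can reduce the risk to the parametric order and a bad one should be ignored, so the amount of shrinkage must be learned from the sample. The difficulty is that the fitted model, which we call the pilot, has already seen the errors. It may come from nonlinear least squares with many local optima, from a specification search, or from a machine learning algorithm. Its closeness to the data then says little about its accuracy.

Parametric and nonparametric fits were combined by Olkin and Spiegelman (1987) and Burman and Chaudhuri (1992); see also Yoshida and Naito (2012). Rodriguez Póo (1999) derived such a combination, the constrained smoothing spline, from a least squares problem with two penalties. Under smoothness and identification conditions on the model, he studied the minimizers of the expected generalized cross validation criterion, and he noted that this analysis excludes the parametric rate.

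For linear estimators the tuning problem is well understood. Li (1986) proved asymptotic optimality of Mallows' criterion, and Kneip (1994) obtained a risk bound for ordered smoothers that does not depend on the sample size. Sharper bounds for ordered and affine estimators are given by Bellec (2018), Bellec and Yang (2020), and Peng (2026). These results do not allow a nonlinear pilot. Bellec and Zhang (2021) treat Lipschitz estimators, with a remainder that can grow as a power of $n$. Baraud, Giraud, and Huet (2014) allow arbitrary estimators, but their bound charges each one for the dimension of a linear space that approximates it.

We show that, with Gaussian errors of known variance, a bound of Kneip's type holds for every pilot. It compares risk with risk and needs no continuity, complexity, or tail condition. The reason is a cancellation. When one member of the family uses less of the pilot than another, a linear combination of their estimation errors does not involve the pilot at all. Stein's (1981) identity can be applied to this combination even if the pilot is discontinuous. We use it to bound the Bayes risk under every finite prior and then apply a minimax argument. The resulting estimator need not belong to the family, and the proof gives no fast algorithm for it.

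Section 2 presents the model and the general inequality. Section 3 applies it to ordered smoothers and constrained splines. Section 4 gives lower bounds, Section 5 gives an explicit procedure for a special case, and Section 6 concludes. Proofs are in the appendixes.

## 2. STATISTICAL MODEL AND ESTIMATION PROBLEM

We observe

$$y_i=m(x_i)+\epsilon_i\qquad(i=1,\ldots,n)\tag{1}$$

at distinct nonrandom points of $[0,1]$. We write $y$, $m$, and $\epsilon$ for the corresponding vectors and $\|\cdot\|$ for the Euclidean norm. The risk of an estimator $f$ is $R(f)=E\|f-m\|^2$, which may be infinite, and its average risk is $R_n(f)=R(f)/n$. The letters $C$ and $c$ denote positive absolute constants, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Our assumptions are as follows.

A.1. The $\epsilon_i$ are independent $N(0,\sigma^2)$ variables, and $\sigma>0$ is known.

A.2. The pilot is $\hat g=\hat g(y)$, where $\hat g:\mathbb R^n\to\mathbb R^n$ is a known Borel function.

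Fix an integer $1\le\nu<n$. Let $v^T\Omega v$ be the minimum of $\int_0^1(f^{(\nu)})^2$ over the functions that interpolate $v$. The constrained smoothing spline minimizes $\|y-v\|^2+\lambda_1v^T\Omega v+\lambda_2\|v-\hat g\|^2$ and equals

$$\hat m_{\lambda_1,\lambda_2}=H_\lambda\{(1-w)y+w\hat g\},\qquad H_\lambda=(I+\lambda\Omega)^{-1},\tag{2}$$

where $\lambda=\lambda_1/(1+\lambda_2)$ and $w=\lambda_2/(1+\lambda_2)$.

More generally, let $\Pi$ be an orthogonal projection with range $\mathcal H$, and consider estimators of $\mu=\Pi m$ of the form

$$\hat m_t=A_ty+B_t\hat g,\qquad t\in T,\tag{3}$$

where $A_t$ and $B_t$ are nonrandom linear maps from $\mathbb R^n$ to $\mathcal H$. We require the loadings on the pilot to be nested.

A.3. For some $\rho\ge1$ we have $B_t=W_tN_t$, where $N_t:\mathbb R^n\to\mathcal H$ and $W_t:\mathcal H\to\mathcal H$ are linear and the singular values of $W_t$ lie in $[1/\rho,1]$. Any two indices are comparable under the relation

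$$s\preceq t\iff\|N_sz\|\le\|N_tz\|\ \text{ for all }z.$$

The main case is $\Pi=I$, $W_t=I$, and $\rho=1$. The added generality is needed only for (2).

For $s\preceq t$ put $K_{st}=W_sN_sN_t^+W_t^{-1}$ and $D_{st}=A_s-K_{st}A_t$, where $N_t^+$ is the Moore–Penrose inverse. Because $\ker N_t\subset\ker N_s$, we have $K_{st}B_t=B_s$. Hence

$$V_{st}:=(\hat m_s-\mu)-K_{st}(\hat m_t-\mu)=D_{st}y+(K_{st}-I)\mu.\tag{4}$$

The pilot has canceled. Define

$$S_{st}=\epsilon^TV_{st}-\sigma^2\operatorname{tr}D_{st},\qquad X_a=\frac a{\sigma^2}\sup_{s\preceq t}\big(S_{st}-a\|V_{st}\|^2\big)_+,\tag{5}$$

and let $\Gamma_p$ be the supremum of $\|X_a\|_p$ over $m\in\mathbb R^n$, $t\in T$, and $0<a\le1/2$. Quantities of this kind govern the choice among affine estimators. Note that $\Gamma_p$ does not depend on the pilot.

**THEOREM 2.1** (Oracle inequality). *Assume* A.1–A.3*, and let $0<\eta\le1$ and $p\ge2$. There is an estimator $\tilde m$ such that, for all $m\in\mathbb R^n$ and $t\in T$,*

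$$E\|\tilde m-\mu\|^2\le(1+\eta)\rho^2E\|\hat m_t-\mu\|^2+\frac{C\sigma^2\Gamma_p}{\eta}.\tag{6}$$

*If $t^\circ$ is a given index with $t\preceq t^\circ$ for all $t$, then $\tilde m$ can be chosen so that, in addition, (6) holds at $t=t^\circ$ with its last term multiplied by $e^{-p}$.*

## 3. RISK BOUNDS AND ASYMPTOTIC PROPERTIES

Following Kneip (1994), we call a family $\{H_t\}$ ordered if its members are symmetric, commute, have eigenvalues in $[0,1]$, and are totally ordered as quadratic forms. Smoothing splines of a given order, on any design, form such a family. So do ridge regressions and nested series estimators.

**THEOREM 3.1** (Finite and ordered families). *Assume* A.1 *and* A.2*, and let $0<\eta\le1$.*

(i) *Suppose (3) has $M\ge2$ members, $\Pi=I$, $\|A_t\|_{\rm op}\le1$, and* A.3 *holds with $\rho=1$. Then some estimator satisfies, for all $m$,*

$$R(\tilde m)\le(1+\eta)\min_tR(\hat m_t)+C\sigma^2\eta^{-1}\log M.$$

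(ii) *Let $\{H_t\}$ be ordered. Take either the family $\hat m_t=H_t\hat g$ or the family $\hat m_t=\hat g+H_t(y-\hat g)$. Then some estimator satisfies, for all $m$,*

$$R(\tilde m)\le(1+\eta)\inf_tR(\hat m_t)+C\sigma^2\eta^{-1}.\tag{7}$$

Part (i) covers any finite collection of hybrids $(1-w)Hy+w\hat g$ with $0\le w\le1$ and $\|H\|_{\rm op}\le1$. Part (ii) covers (2) for each fixed $\lambda_2$, because $(1-w)y+w\hat g$ is itself a pilot. It also covers the choice of how often to apply a fixed spline smoother to the current residuals, starting from the pilot. The remainder in (7) does not depend on $n$, the design, the curve, or the pilot.

When both penalties vary, the loadings $wH_\lambda$ cross and are no longer nested. They are nearly nested on narrow bands of the spectrum of $\Omega$, which is enough. Let $\kappa_{\min}$ and $\kappa_{\max}$ be the extreme positive eigenvalues of $\Omega$, and put $L=1+\log(\kappa_{\max}/\kappa_{\min})$.

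**THEOREM 3.2** (Constrained smoothing splines). *Assume* A.1 *and* A.2*, and let $0<\eta\le1$ and $p\ge2$. Some estimator satisfies, for all $m$, both*

$$R(\tilde m)\le(1+\eta)\inf_{\lambda_1,\lambda_2\ge0}R(\hat m_{\lambda_1,\lambda_2})+C\sigma^2Lp^2\eta^{-2}\tag{8}$$

*and*

$$R(\tilde m)\le(1+\eta)R(\hat g)+C\sigma^2Lp^2e^{-p}\eta^{-2}.\tag{9}$$

**THEOREM 3.3** (Asymptotic optimality). *Assume* A.1 *and* A.2 *for each $n$, with $\nu$ and $\sigma$ fixed. Suppose the design points are at least $n^{-\gamma}$ apart for a fixed $\gamma$. There are estimators $\tilde m$ such that*

$$R_n(\tilde m)\le(1+o(1))\inf_{\lambda_1,\lambda_2\ge0}R_n(\hat m_{\lambda_1,\lambda_2})+O\!\left(\frac{\log n\,(\log\log n)^4}{n}\right),\tag{10}$$

$$R_n(\tilde m)\le(1+o(1))R_n(\hat g)+o(1/n).\tag{11}$$

*The $o$ and $O$ terms depend neither on $m$ nor on the pilot.*

Thus $\tilde m$ does asymptotically as well as the best penalties whenever their risk dominates the last term of (10). If the pilot has the parametric rate, then by (11) the same estimator has that rate with no larger constant.

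## 4. THE COST OF CHOOSING THE PENALTY PARAMETERS

The next result shows that three features of the preceding theorems cannot be removed.

**THEOREM 4.1** (Lower bounds). *Assume* A.1.

(i) *For every sufficiently small $\eta$ there are an $n$ and a pilot such that every estimator satisfies*

$$\sup_m\big[R(\tilde m)-(1+\eta)\min\{R(\hat g),\|m\|^2\}\big]\ge c\sigma^2/\eta.$$

(ii) *For all large $n$ there are two pilots, each a least squares fit to a finite model, and a finite set of means on which $\min\{R(\hat g_1),R(\hat g_2)\}\le\sigma^2$, while every estimator has maximal risk at least $c\sigma^2(\log n/\log\log n)^{1/2}$.*

(iii) *For all large $n$ and every Borel function $\psi$, there are an affine pilot and a mean $m$ such that*

$$\inf_{\lambda_1,\lambda_2}R(\hat m_{\lambda_1,\lambda_2})\le\nu\sigma^2\quad\text{and}\quad R\big(\psi(y,\hat g(y))\big)\ge c\sigma^2\sqrt n.$$

Part (i) concerns the ordered family $\{0,I\}$ and shows that the remainder in (7) has the right order. For two affine estimators with bounded operator norms, leading constant one is attainable with remainder $C\sigma^2$ (Bellec, 2018). The factor $1+\eta$ is therefore a real cost of an arbitrary pilot.

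Part (ii) shows that the results do not follow from a similar bound for any pair of estimators. With two unrelated pilots, no leading constant gives a remainder free of $n$.

Part (iii) shows that the estimator must use more than the fitted values of the pilot. In particular, generalized cross validation computed from $y$ and $\hat g(y)$ cannot satisfy (10) for all pilots.

## 5. A COMPUTABLE SPECIAL CASE

An explicit procedure is available for matching the two ends of (2), the pilot and the natural splines. It refits the pilot to perturbed data, using the Gaussian duplication device found in Nemirovski (2000). Fix $0<\eta\le1/4$. Draw independent $N(0,I)$ vectors $\xi,\xi_0,\xi_1,\ldots$ and an independent $U$ uniform on $[0,1]$.

(i) Form the independent vectors

$$y'=y+\sigma\sqrt{\eta/(1-\eta)}\,\xi,\qquad y''=y-\sigma\sqrt{(1-\eta)/\eta}\,\xi.$$

Let $f=H_\lambda y'$, where $\lambda$ minimizes Mallows' criterion for $y'$ among the values in $[0,\infty]$ at which $\operatorname{tr}H_\lambda^2$ is an integer.

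(ii) Put $s=\sigma/\sqrt\eta$, $z=(y''-f)/s$, and

$$d(u)=\big[\hat g\big((1-\eta)y'+\eta(f+su)\big)-f\big]/s.$$

Then $f+s\,d(z)=\hat g(y)$.

(iii) Let $\beta=(3/\eta)^{1/\eta}$, $r_l=\beta^{l+U}$, and $\alpha_l=r_l^{-2/3}$ for $l\ge0$. Put

$$z_l'=\sqrt{1-\alpha_l^2}\,z+\alpha_l\xi_l,\qquad z_l''=z-\alpha_l^{-1}\sqrt{1-\alpha_l^2}\,\xi_l,\qquad e_l=d(z_l').$$

Accept $l$ if $r_l\le\min(\|z\|,\|e_l\|)$ and $\|z_l''-e_l\|\le\|z_l''\|$.

(iv) Let $e=e_l$ for the largest accepted $l$, and $e=0$ if there is none. Return $m^*=f+se$.

Only indices with $r_l\le\|z\|$ require a refit, so the number of refits is logarithmic in $\|z\|$.

**THEOREM 5.1.** *Under* A.1 *and* A.2*, for all $m$,*

$$R(m^*)\le(1+C\eta)\min\Big\{R(\hat g),\ \inf_\lambda R(H_\lambda y)\Big\}+C_\eta\sigma^2,$$

*where $C_\eta$ depends only on $\eta$.*

## 6. CONCLUSION

Under Gaussian errors with known variance, the risk of an optimally tuned ordered smoother can be matched up to a factor $1+\eta$ and a remainder free of $n$, even when the smoother acts on an arbitrary fit to the same data or on its residuals. The amount of shrinkage toward one fitted model can thus be learned in settings where a choice between two fitted models cannot be made at comparable cost.

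Several questions remain. We do not know whether the estimators of Section 3 can be computed efficiently, or whether the factor $L$ in (8) is needed. Unknown error distributions and confidence statements are not treated here.

## APPENDIX A: PROOF OF THEOREM 2.1

In Appendixes A–D we rescale so that $\sigma=1$. We first need a version of the minimax theorem of Wald (1950).

**LEMMA 1.** *Let $F:\mathbb R^n\to[0,\infty]$. Suppose that the Bayes risk for estimating $\mu$ is at most $EF(m)$ under every prior with finite support in $\{F<\infty\}$. Then some estimator has risk at most $F(m)$ for every $m$.*

**Proof.** We may assume $F(m_0)<\infty$ for some $m_0$. Take a finite subset of $\{F<\infty\}$ and $0<\delta\le1$. The vectors that dominate the risk of some estimator on this subset form a convex set. If this set missed the open orthant below $F+\delta$, a separating hyperplane would give a prior with Bayes risk at least $EF+\delta$. Hence some estimator has risk below $F+\delta$ on the subset.

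For each $m$ and $\delta$, consider the estimators with risk at most $F(m_0)+1$ at $m_0$ and at most $F(m)+\delta$ at $m$. They form a bounded convex subset of $L^2(P_{m_0})$. It is closed by Fatou's lemma, because the Gaussian laws are equivalent, and so it is weakly compact. These sets have the finite intersection property. Any element of their intersection has the required risk. ∎

Fix a finitely supported prior. To each support point assign an index $t(m)$ whose risk at $m$ is finite. Let $b$ be the Bayes risk and $r=E\|\hat m_{t(m)}-\mu\|^2$, where expectations now include the prior. We prove that

$$b\le(1+\eta)\rho^2r+C\Gamma_p\eta^{-1}\big\{P(t(m)\ne t^\circ)+e^{-p}\big\},\tag{A.1}$$

reading the probability as one if no $t^\circ$ is given. Because the assignment is arbitrary, the theorem then follows from Lemma 1 with

$$F(m)=\inf_t\Big[(1+\eta)\rho^2E_m\|\hat m_t-\mu\|^2+C\Gamma_p\eta^{-1}\big(1\{t\ne t^\circ\}+e^{-p}\big)\Big].$$

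List the assigned indices as $t_1\preceq\cdots\preceq t_J$, with $t^\circ$ last if it occurs. Write $j$ for $t_j$, and define $Z$ by $t(m)=t_Z$. Put

$$q_j=P(Z=j\mid y),\qquad Q_j=\sum_{k\ge j}q_k,\qquad c_j=\frac{q_jQ_{j+1}}{Q_j},$$

$$\mu_j=E[\mu\mid y,Z=j],\qquad\bar\mu_j=E[\mu\mid y,Z\ge j],\qquad e_j=\hat m_j-\mu_j,\qquad v_j=\mu_j-\bar\mu_{j+1}.$$

The Bayes estimator is $\bar\mu_1$.

*Step 1: Decomposition of the Bayes risk.* If $h=(q_jx+Q_{j+1}z)/Q_j$, then

$$c_j\|x-z\|^2=q_j\|x\|^2+Q_{j+1}\|z\|^2-Q_j\|h\|^2.\tag{A.2}$$

Taking $x=\mu_j$ and $z=\bar\mu_{j+1}$ and summing gives

$$\sum_{j<J}c_j\|v_j\|^2=\sum_jq_j\|\mu_j-\bar\mu_1\|^2,$$

a hazard decomposition of the variance as in Efron and Johnstone (1990). Let $G=E\sum_jq_j\|e_j\|^2$. Conditioning on $(y,Z)$ shows that $r=E\|\mu_Z-\mu\|^2+G$ and $b=E\|\mu_Z-\mu\|^2+E\|\mu_Z-\bar\mu_1\|^2$. Thus $G\le r$ and

$$b=r-G+E\sum_{j<J}c_j\|v_j\|^2.\tag{A.3}$$

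*Step 2: Use of the nesting.* By the first expression in (4),

$$\bar V_j:=E[V_{jZ}\mid y,Z>j]=v_j+u_j,\qquad u_j=e_j-E[K_{jZ}e_Z\mid y,Z>j].$$

Expanding $\|\bar V_j-v_j\|^2$ gives

$$\|v_j\|^2\le\|u_j\|^2+2v_j^T\bar V_j.\tag{A.4}$$

Let $P_j=N_jN_{j+1}^+$. By A.3 these maps are contractions, and $P_j\cdots P_{k-1}=N_jN_k^+$ for $j<k$. Put $\tilde e_j=W_j^{-1}e_j$, $h_J=\tilde e_J$, and

$$h_j=(q_j\tilde e_j+Q_{j+1}P_jh_{j+1})/Q_j.$$

Unrolling this recursion gives $u_j=W_j(\tilde e_j-P_jh_{j+1})$. By (A.2),

$$c_j\|u_j\|^2\le q_j\|\tilde e_j\|^2+Q_{j+1}\|h_{j+1}\|^2-Q_j\|h_j\|^2.$$

The sum telescopes, so $E\sum_{j<J}c_j\|u_j\|^2\le E\sum_jq_j\|\tilde e_j\|^2\le\rho^2G$. With (A.3) and (A.4), this yields

$$b\le\rho^2r+2\Xi,\qquad\Xi=E\sum_{j<J}c_jv_j^T\bar V_j.\tag{A.5}$$

*Step 3: Stein's identity.* Let $\ell_j=\log(Q_j/Q_{j+1})\ge0$. Differentiating the Gaussian mixture, as in Brown (1971), gives $\nabla\log Q_j=E[m\mid y,Z\ge j]-E[m\mid y]$. Hence $\ell_j$ has bounded gradient, and

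$$\Pi\nabla\ell_j=\bar\mu_j-\bar\mu_{j+1}=(q_j/Q_j)v_j.$$

Given $m$ with $Z>j$, the second expression in (4) shows that $V_{jZ}$ is affine in $y$ with values in $\mathcal H$. Stein's identity gives $E[\ell_jS_{jZ}\mid m]=E[\nabla\ell_j^TV_{jZ}\mid m]$. Average over the prior on $\{Z>j\}$ and condition the right side on $y$. It becomes $E[c_jv_j^T\bar V_j]$. Therefore

$$\Xi=E\sum_{j<Z}\ell_jS_{jZ}.\tag{A.6}$$

*Step 4: The bound on $\Xi$.* Put $\Lambda=\sum_{j<Z}\ell_j=-\log Q_Z$ and $\bar\Lambda=\lfloor\Lambda\rfloor+1$, and let $a=\eta/54$. By (5), with $t=t_Z$,

$$\Xi\le aE\sum_{j<Z}\frac{\ell_j}{\bar\Lambda}\|V_{jZ}\|^2+\frac1aE\big[\Lambda\bar\Lambda X_{a/\bar\Lambda}\big]\equiv aI_1+\frac{I_2}a.\tag{A.7}$$

To bound $I_1$, write

$$V_{jZ}=(\hat m_j-\bar\mu_1)+(\bar\mu_1-\mu)-K_{jZ}(\hat m_Z-\mu).$$

Because $Q_{j+1}\ell_j\le q_j$,

$$E\sum_{j<Z}\ell_j\|\hat m_j-\bar\mu_1\|^2\le E\|\hat m_Z-\bar\mu_1\|^2\le2r+2b.$$

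Also $\sum_{j<Z}\ell_j/\bar\Lambda\le1$ and $\|K_{jZ}\|_{\rm op}\le\rho$. Thus

$$I_1\le3(2r+2b+b+\rho^2r)\le9(b+\rho^2r).$$

For $I_2$, the function $\chi(u)=u^{-1/2}\log(1/u)$ is decreasing on $(0,1]$, so

$$E[\Lambda e^{\Lambda/2}\mid y]=\sum_jq_j\chi(Q_j)\le\min\Big\{\int_0^1\chi,\ \chi(q_J)\Big\}\le8(1-q_J).$$

The last step uses $\int_0^1\chi=4$ when $q_J\le1/2$ and $\chi(q_J)\le2\sqrt2(1-q_J)$ otherwise. Let $\pi=P(Z<J)$, which is at most $P(t(m)\ne t^\circ)$, and let $p'=p/(p-1)\le2$. Then

$$E\big[\Lambda^{p'}1\{\bar\Lambda=k\}\big]\le8\pi ke^{-(k-1)/2}.$$

Hölder's inequality on each event $\{\bar\Lambda=k\}$ gives

$$I_2\le\Gamma_p\sum_{k\ge1}k\big(8\pi ke^{-(k-1)/2}\big)^{1/p'}\le C\Gamma_p\pi^{1-1/p}\le Ce\,\Gamma_p(\pi+e^{-p}).$$

Combining these bounds with (A.5) and (A.7),

$$(1-\eta/3)b\le(1+\eta/3)\rho^2r+C\Gamma_p\eta^{-1}(\pi+e^{-p}).$$

Here $b$ is finite, and $(1+\eta/3)/(1-\eta/3)\le1+\eta$. This proves (A.1). ∎

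## APPENDIX B: PROOF OF THEOREM 3.1

By Theorem 2.1 it suffices to bound $\Gamma_2$.

(i) We use an exponential bound of the type in Bellec (2018). Write $V_{st}=D\epsilon+d$, where $\|D\|_{\rm op}\le2$, and put $\Delta^2=\|D\|_F^2+\|d\|^2$. Then

$$S_{st}-a\|V_{st}\|^2=\epsilon^TQ\epsilon-\operatorname{tr}Q+\epsilon^Tz-a\Delta^2,$$

where $Q$ is the symmetric part of $D-aD^TD$ and $z=d-2aD^Td$. For $a\le1/2$ we have $\|Q\|_{\rm op}\le4$, $\|Q\|_F\le2\|D\|_F$, and $\|z\|\le3\|d\|$. Diagonalizing $Q$ shows that, for $0\le\theta\le1/16$,

$$\log E\exp\{\theta(\epsilon^TQ\epsilon-\operatorname{tr}Q+\epsilon^Tz)\}\le2\theta^2\|Q\|_F^2+\theta^2\|z\|^2\le9\theta^2\Delta^2.$$

With $\theta=a/9$, a union bound gives $P\{X_a>9(\log M+x)\}\le e^{-x}$. Hence $\Gamma_2\le C\log M$.

(ii) Both families satisfy A.3 with $W_t=I$. Work in a common eigenbasis and fix $t$. The diagonals $k_s\in[0,1]^n$ of $I-K_{st}$, $s\preceq t$, are totally ordered coordinatewise.

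In the first family, $V_{st}=-(I-K_{st})m$ and $D_{st}=0$. Put $\phi_{si}=k_{si}|m_i|$ and $\zeta_i=-\operatorname{sign}(m_i)\epsilon_i$. In the second family, $V_{st}=(I-K_{st})\epsilon$. Put $\phi_{si}=k_{si}-ak_{si}^2$ and $\zeta_i=\epsilon_i^2-1$. In both cases the vectors $\phi_s$ are nonnegative and totally ordered, and

$$S_{st}-a\|V_{st}\|^2\le\phi_s^T\zeta-a\|\phi_s\|^2.$$

We now follow Kneip's argument for ordered processes. If $0\le\phi\le\phi'$, then $\|\phi'-\phi\|^2\le\|\phi'\|^2-\|\phi\|^2$. Dividing $[0,u^2]$ into $4^l$ equal intervals therefore gives nested partitions of $\{\phi_s:\|\phi_s\|\le u\}$ into at most $4^l$ sets of diameter at most $2^{-l}u$. Because $\|z^T\zeta\|_5\le C\|z\|$, chaining yields

$$\Big\|\sup_{\|\phi_s\|\le u}|\phi_s^T\zeta|\Big\|_5\le Cu\sum_{l\ge0}4^{l/5}2^{-l}\le Cu.$$

Let $U_l$ be this supremum divided by $u$, for $u=2^l/a$. If $\|\phi_s\|\le1/a$, then $a\phi_s^T\zeta\le U_0$. If $2^{l-1}<a\|\phi_s\|\le2^l$, then

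$$\big(a\phi_s^T\zeta-a^2\|\phi_s\|^2\big)_+\le\big(2^lU_l-4^{l-1}\big)_+\le U_l^2\,1\{U_l>2^{l-2}\}.$$

Thus $EX_a^2\le EU_0^2+\sum_{l\ge1}2^{2-l}EU_l^5\le C$. ∎

## APPENDIX C: PROOFS OF THEOREMS 3.2 AND 3.3

Let $\rho=1+\eta/7$. Divide the positive eigenvalues of $\Omega$ into bands $[\kappa_0,\rho\kappa_0)$, and treat the null space as one more band. At most $CL/\eta$ bands are needed. Index (2) by $t=(\lambda,w)\in[0,\infty)\times[0,1]$, so that $t^\circ=(0,1)$ gives the pilot.

Fix a band, with spectral projection $\Pi$ and dimension $k$. On it put $\Theta=\Omega/\kappa_0-I$, whose eigenvalues lie in $[0,\rho-1]\subset[0,1/2]$. On the null space take $\kappa_0=0$ and $\Theta=0$. Then

$$H_\lambda\Pi=h_tW_t\Pi,\qquad h_t=\frac1{1+\lambda\kappa_0},\qquad W_t=\{I+(1-h_t)\Theta\}^{-1}.$$

The projected estimators have the form (3), with $A_t=(1-w_t)h_tW_t\Pi$ and $N_t=w_th_t\Pi$. They satisfy A.3, and $t\preceq t^\circ$ for all $t$.

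For $s\preceq t$ we have $K_{st}=\omega W_sW_t^{-1}$ for some $\omega\in[0,1]$. Hence $D_{st}=\alpha W_s\Pi$, where

$$\alpha=(1-w_s)h_s-\omega(1-w_t)h_t\in[-1,1].$$

Writing $\epsilon$ for $\Pi\epsilon$, we obtain from (4)

$$V_{st}=W_s(\alpha\epsilon+z),\qquad z=(\alpha I+\omega W_t^{-1}-W_s^{-1})\mu\in\operatorname{span}\{\mu,\Theta\mu\}.$$

Put $\Delta^2=\alpha^2k+\|z\|^2$. Let $P_j$ project onto $\operatorname{span}\{\Theta^j\mu,\Theta^{j+1}\mu\}$, and define

$$Y_j=k^{-1/2}\big|\epsilon^T(2\Theta)^j\epsilon-\operatorname{tr}(2\Theta)^j\big|+\|P_j\epsilon\|,\qquad Y=\sum_{j\ge0}2^{-j}Y_j.$$

The variable $Y$ does not depend on $s$. Standard moment bounds for Gaussian linear and quadratic forms give $\|Y\|_{2p}\le Cp$. Expanding $W_s$ in powers of $\Theta$ shows that $S_{st}\le Y\Delta$. Moreover,

$$4\|V_{st}\|^2\ge\|\alpha\epsilon+z\|^2=\Delta^2+\alpha^2(\|\epsilon\|^2-k)+2\alpha\epsilon^Tz\ge\Delta^2-2Y\Delta.$$

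Therefore

$$S_{st}-a\|V_{st}\|^2\le2Y\Delta-a\Delta^2/4\le4Y^2/a,$$

and $\Gamma_p\le Cp^2$. Apply Theorem 2.1 on each band with $\eta/7$ in place of $\eta$, and add the projections of the resulting estimators onto their bands. Risks add over bands, and $(1+\eta/7)^3\le1+\eta$. This proves (8) and (9).

For Theorem 3.3, interpolation by disjoint smooth bumps of width $n^{-\gamma}$ shows that $\kappa_{\max}=O(n^{\gamma(2\nu-1)})$. Next, let $v$ be orthogonal to the polynomials of degree below $\nu$, which form the null space of $\Omega$, and let $f$ interpolate $v$. Subtracting the Taylor polynomial of $f$ gives $\|v\|^2\le n\int_0^1(f^{(\nu)})^2$, so $\kappa_{\min}\ge1/n$. Thus $L=O(\log n)$. Take $\eta=1/\log\log n$ and $p=2\log\log n$ in Theorem 3.2. ∎

## APPENDIX D: PROOF OF THEOREM 4.1

(i) Let $h=\sqrt{2\log n}$. With probability $1/2$ take $m=0$. Otherwise take $h$ times a uniformly chosen coordinate vector. Let $\hat g=E[m\mid y,m\ne0]$ and $q=P(m=0\mid y)$. The Bayes risk is

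$$r+\tfrac12E\big[q\|\hat g\|^2\mid m\ne0\big],\qquad r=\tfrac12E\big[\|\hat g-m\|^2\mid m\ne0\big]\le h^2/2.$$

The prior mean of $\min\{R(\hat g),\|m\|^2\}$ is at most $r$.

Suppose $m_1=h$. The likelihood ratio $n^{-1}\sum_ie^{hy_i-h^2/2}$ equals $e^{h\epsilon_1}+\zeta$, where $\zeta\ge0$ is independent of $\epsilon_1$ and $E\zeta\le1$. The event $\{0\le h\epsilon_1\le1,\ \zeta\le2\}$ has probability at least $c/h$. On it, $q\ge1/6$ and $\|\hat g\|\ge h/3$. The Bayes risk is thus at least $r+c_0h$ for an absolute $c_0>0$, and the supremum in the theorem is at least $c_0h-\eta h^2/2$. Choose $n$ with $c_0/(2\eta)\le h\le c_0/\eta$.

(ii) Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. For a small constant $c_1$ and large $n$, choose $h\ge3$ so that

$$\omega:=n\bar\Phi(h)=\frac{c_1}{h\sqrt{\log h}}.$$

Then $h/\sqrt{2\log n}\to1$. Divide $\{-h,h\}^n$ into two models according to the parity of the number of negative entries. Least squares on either model takes the signs of $y$ and, if the parity is wrong, reverses the sign with the smallest $|y_i|$. This is Wagner's decoding rule (Silverman and Balser, 1954).

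By symmetry take $m=(h,\ldots,h)$, and consider the fit to its own model. Let $k$ count the negative $y_i$. The fit has at most $k+1$ wrong signs. It has none unless the event $\mathcal E=\{y_i+y_j\le0\text{ for some }i\ne j\}$ occurs. Its risk is therefore at most

$$4h^2\{2P(\mathcal E)+2E[k(k-1)]\},\qquad E[k(k-1)]\le\omega^2.$$

Put $u=h^{-1}\log(1/\omega)$. Then $P(\min_iy_i\le-u)\le\omega e^{-hu}=\omega^2$. Outside that event, a pair that realizes $\mathcal E$ has $|y_i|<u$. The density of a pair is at most $\varphi(h)^2e^{h(y_i+y_j)}$, so each pair contributes at most

$$2u\varphi(h)^2/h\le8\bar\Phi(h)^2\log(1/\omega).$$

The risk is thus at most $Ch^2\omega^2\log(1/\omega)$, which is below one for small $c_1$ and large $n$.

Under the uniform prior on $\{-h,h\}^n$, any estimator fails to give a coordinate its correct sign with probability at least $\bar\Phi(h)$. Each failure costs at least $h^2$. The Bayes risk is at least $h^2\omega=c_1h/\sqrt{\log h}$, as required.

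(iii) Let $v=n^{-1/2}$ and $\theta=v/(1+v)$. We draw the mean and the pilot in two ways.

In the first, $m\sim N(0,vI)$ and the pilot is the constant function $m$. The infimum of the risks in (2) is zero. In the second, $m=0$ and $\hat g(y)=\theta y+\zeta$, with $\zeta\sim N(0,\theta I)$ drawn beforehand. Taking $\lambda_2=0$ and $\lambda_1\to\infty$ shows that the infimum is at most $\nu$.

In both cases the law of $\hat g(y)$ given $y$ is $N(\theta y,\theta I)$. The Kullback–Leibler divergence of the first law of $y$ from the second is at most $nv^2/4=1/4$. By Pinsker's inequality, the two laws of $(y,\hat g(y))$ differ by less than $0.36$ in total variation. Under the first, $\|\hat g\|^2\ge\sqrt n/2$ with probability at least $0.9$ for large $n$. On that event,

$$\|\psi-\hat g\|^2+\|\psi\|^2\ge\sqrt n/4.$$

The two average risks therefore sum to at least $\sqrt n/8$. ∎

## APPENDIX E: PROOF OF THEOREM 5.1

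Condition on $y'$. Then $z\sim N(\theta,I)$ with $\theta=(m-f)/s$, and $d$ is a fixed function. Put $\Delta=\|\theta\|$. We first prove

$$E\|e-\theta\|^2\le(1+C\eta)\min\{E\|d(z)-\theta\|^2,\Delta^2\}+C_\eta.\tag{E.1}$$

Given $U$, the vector $z_l''\sim N(\theta,\alpha_l^{-2}I)$ is independent of $e_l$. Hence

$$\tau_l=2|(z_l''-\theta)^Te_l|/\|e_l\|$$

has the law of $2r_l^{2/3}|N(0,1)|$. Here and below, the direction of a zero vector is any fixed unit vector. Expanding the squares and using $\|e_l\|\le\|e_l-\theta\|+\Delta$ gives

$$\|e_l-\theta\|\le\Delta+\tau_l\ \text{ if }\|z_l''-e_l\|\le\|z_l''\|,\qquad\|e_l-\theta\|\ge\Delta-\tau_l\ \text{ otherwise.}\tag{E.2}$$

Define

$$\Psi=|(z-\theta)^T\theta|/\Delta+\sup_l\tau_l1\{\tau_l\ge\eta r_l/3\}.$$

Summing Gaussian tails over the geometric sequence $r_l$ gives $E\Psi^2\le C_\eta$.

If an accepted $l$ has $r_l>3\Delta$, then $r_l\le2\Delta+\tau_l$ by (E.2). So $\tau_l\ge r_l/3>\Delta$, and $\|e_l-\theta\|\le2\Psi$. If an accepted $l$ has $r_l\le3\Delta$, then $\|e_l-\theta\|\le(1+\eta)\Delta+\Psi$. In all cases, including $e=0$,

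$$\|e-\theta\|\le(1+\eta)\Delta+2\Psi.\tag{E.3}$$

This proves (E.1) when $\Delta\le\beta/\eta$.

Otherwise let $l^*$ be the largest $l$ with $r_l\le\eta\Delta$, and let $\mathcal J=\{l\ge l^*:r_l\le3\Delta\}$. This set depends only on $U$. It has two elements with probability $\log(3/\eta)/\log\beta=\eta$, and one otherwise. Put $Y=\max_{l\in\mathcal J}\min(\|e_l-\theta\|,\Delta)$. There are three cases.

- If the selected index lies above $\mathcal J$, the error is at most $2\Psi$.
- If it lies in $\mathcal J$, the error is at most $(1+\eta)Y+\Psi$.
- Otherwise $l^*$ was rejected. Then $\|z\|<\eta\Delta$, or $\|e_{l^*}\|<\eta\Delta$, or the second case of (E.2) holds. Each possibility implies $(1-\eta)\Delta\le Y+\Psi$, and we apply (E.3).

In every case,

$$\|e-\theta\|\le(1+3\eta)Y+4\Psi.\tag{E.4}$$

For $l\in\mathcal J$ we have $r_l>\eta\Delta/\beta$. Given $U$, the vector $z_l'$ has covariance $I$, and its mean is at distance $h\le\alpha_l^2\Delta\le(\beta/\eta)^{4/3}\Delta^{-1/3}$ from $\theta$. Splitting according to whether the likelihood ratio of $z_l'$ to $z$ exceeds $e^\eta$ gives

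$$E\big[\min(\|e_l-\theta\|^2,\Delta^2)\mid U\big]\le e^\eta E\min(\|d(z)-\theta\|^2,\Delta^2)+\Delta^2P\{N(h^2/2,h^2)>\eta\}.$$

The last term is at most $C_\eta$, uniformly in $\Delta$. Sum over $\mathcal J$, whose expected size is $1+\eta$. Then (E.4) and $(u+v)^2\le(1+\eta)u^2+(1+1/\eta)v^2$ give (E.1).

Multiplying (E.1) by $s^2$ and averaging over $y'$ yields

$$R(m^*)\le(1+C\eta)\min\{R(\hat g),R(f)\}+C_\eta\sigma^2.$$

It remains to bound $R(f)$. Kneip's (1994) theorem, as stated in Bellec and Yang (2020, equation (1.6)), applies to a finite ordered family under Gaussian noise of variance $\sigma'^2$. It says that the member chosen by Mallows' criterion has risk at most $R'+C\sigma'\sqrt{R'}+C\sigma'^2$, where $R'$ is the smallest risk in the family. Here $\sigma'^2=\sigma^2/(1-\eta)$. Decreasing $\lambda$ to the next grid value does not increase the bias and increases $\operatorname{tr}H_\lambda^2$ by at most one. Hence

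$$R'\le\frac{\inf_\lambda R(H_\lambda y)+\sigma^2}{1-\eta}.$$

Thus $R(f)\le(1+C\eta)\inf_\lambda R(H_\lambda y)+C\sigma^2/\eta$, which completes the proof. ∎
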